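\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
{\Large\bf Observability of Generically Moving Inertial Navigation Fleets
from Sequential Distance Measurements\par}
\vspace{2em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine what finitely many inter-vehicle distances reveal about a fleet
of strapdown inertial navigation systems with unknown attitudes, velocities,
positions and constant sensor biases. The data are exact, the motion is
generic, and each vehicle takes part in one measurement at a time. We compute
the smallest closed set that almost surely contains every undetected error,
large or small. It is a Lie group, fixed by which pairs are measured and when.
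This yields a necessary and sufficient combinatorial condition for global
observability. For $n\ge2$ vehicles with no external reference, the least
number of distances that determines all relative states and all biases is
$15n-8$. The instants matter as well as the graph: some schedules measure
every pair and still fail for every motion.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a necessary and sufficient condition for finitely many
distance measurements to determine the state of a fleet of inertial navigation
systems, assuming generic motion and one measurement per vehicle at a time.
The tools are transversality and matroid theory. The starting point is the
observer of Zhao and Slotine \cite{zs}, which corrects one bias-free strapdown
system using attitude fixes and distances to four known moving reference
points. We ask how little information an exact observer needs when there are
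no attitude fixes, the sensors are biased, and the reference points may be
other vehicles facing the same problem.

Vehicle $i\in V=\{1,\dots,n\}$ has attitude $R_i\in SO(3)$, velocity $v_i$ and
position $r_i$. On an interval $[0,T]$,
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
\dot R_i=R_i\,[\omega_i-b_i]_\times\\
\dot v_i=R_i\,(\gamma_i-c_i)\\
\dot r_i=v_i
\end{array}\right.
\end{equation}
where $\omega_i,\gamma_i$ are the gyroscope and accelerometer readings,
$b_i,c_i\in\R^3$ are constant biases of any size, and $[a]_\times z=a\times z$.
Uniform gravity has been removed by using a freely falling frame, which
changes no distance. The {\it record} $u=(\omega_i,\gamma_i)_{i\in V}$ is known
and belongs to $U=C([0,T];\R^{6n})$.

A measurement $e$ consists of two vehicles $i\ne j$ and a known instant
$t_e\in(0,T]$, and returns
\[
h_e=|r_i(t_e)-r_j(t_e)|^2 .
\]
A {\it schedule} $E$ is a finite nonempty set of measurements. It is
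{\it sequential} if no vehicle takes part in two measurements at the same
instant, as with two-way radio ranging. Disjoint pairs may be measured
together, and the instants are otherwise arbitrary. Generic motion means
almost every record, for any fixed Gaussian measure with full support on $U$.
Measures with smooth sample paths are allowed.

The closest earlier results belong to rigidity theory. Tay \cite{tay} showed
that rigid bodies in space, joined by generic bars, form a rigid structure
exactly when the bars contain six disjoint spanning trees. Connelly, Jord\'an
and Whiteley \cite{cjw} showed that the structure is globally rigid exactly
when this survives the removal of any bar (see also
\cite{hendrickson,tanigawa}). Such results apply to vehicles whose paths are
known up to a rigid motion \cite{jiang}. An inertial path is not known in this
sense. An error in initial velocity shears it, and a gyroscope bias bends it
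in a non-algebraic way. For inertial sensors, the analyses we know concern one
or two vehicles, e.g.\ \cite{martinelli,goudar,kelly}. Our answer follows the
pattern of \cite{tay,cjw}, but involves the biases and the measurement
instants. It also describes what remains ambiguous when the condition fails.
The use of matroid union in rigidity comes from \cite{ly,whiteley}, and the
use of transversality for sampled observability from \cite{aeyels}.

Section \ref{sec:basic} proves the main result. Section \ref{sec:ext} treats
an exact observer, disturbances, and the choice of instants. Section
\ref{sec:examples} gives schedules of minimal size, and Section
\ref{sec:conclusion} concludes. The standard tools are stated in the Appendix.

\section{Basic Result}\label{sec:basic}

Let $A\subset V$ be the vehicles whose initial attitude, velocity and position
are known, and $B\subset V$ those whose biases are unknown. The unknown
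quantities form a point $x$ of a manifold $X$ of dimension
\[
d=9\,|V\setminus A|+6\,|B| ,
\]
and the measurements form a vector $h(x,u)\in\R^E$. The map $h$ is real
analytic, as the Peano--Baker series for $R_i$ shows. A vehicle in
$A\setminus B$ is a known moving reference point. A fleet with no reference
and all biases unknown will be called {\it free}. It is described by $B=V$ and
$A=\{1\}$, since fixing the initial state of one vehicle only chooses the
frame.

An {\it error} is a list $g=(Q_i,p_i,q_i,\beta_i,\kappa_i)_{i\in V}$, with
$Q_i\in SO(3)$ and the other entries in $\R^3$. We require
$(Q_i,p_i,q_i)=(I,0,0)$ for $i\in A$, and $\beta_i=\kappa_i=0$ for
$i\notin B$. The state $gx$ has initial values and biases
\[
Q_iR_i(0),\quad Q_iv_i(0)+q_i,\quad Q_ir_i(0)+p_i,\quad
b_i+\beta_i,\quad c_i+\kappa_i .
\]
Errors form a Lie group $\Gamma$, and every state is $gx$ for exactly one $g$.
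If $\beta_i=\kappa_i=0$, then $r_i(t)$ is replaced by its image under the
rigid motion
\[
g_i^t(z)=Q_iz+p_i+tq_i .
\]
A measurement $e$ between $i$ and $j$ is therefore invariant under the
subgroup
\[
\Gamma_e=\{g:\ \beta_i=\kappa_i=\beta_j=\kappa_j=0,\quad g_i^{t_e}=g_j^{t_e}\}.
\]
For $F\subset E$ let $\Gamma_F=\bigcap_{e\in F}\Gamma_e$, with Lie algebra
$N_F$. As a manifold, $\Gamma_F$ is a product of a vector space and copies of
$SO(3)$, so it is connected. Let $\chi_e\in\R^{V\setminus A}$ have entries
$+1$ at $i$, $-1$ at $j$ and $0$ elsewhere, the coordinates in $A$ being
deleted. The codimension of $\Gamma_F$ is
\begin{equation}\label{eq:rho}
\rho(F)=3\operatorname{rank}\{\chi_e\}_{e\in F}
+3\operatorname{rank}\{(\chi_e,t_e\chi_e)\}_{e\in F}+6\,|B\cap V(F)| ,
\end{equation}
where $V(F)$ is the set of vehicles taking part in $F$. The three terms count
conditions on attitudes, on positions and velocities, and on biases. Define
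\begin{equation}\label{eq:rk}
\rk(E)=\min_{F\subset E}\ \big(\,|E\setminus F|+\rho(F)\,\big).
\end{equation}
Since $\rho$ is submodular, an intersection of minimizers is a minimizer. We
call the smallest minimizer the {\it core} $E^*$ of the schedule.

\begin{theorem}\label{th:main}
Let $E$ be a sequential schedule and $x\in X$ any state.
\begin{itemize}
\item[(a)] The Jacobian $\partial h/\partial x$ at $(x,u)$ has rank at most
$\rk(E)$, with equality for almost every $u$.
\item[(b)] For almost every $u$, all errors $g$ with $h(gx,u)=h(x,u)$ belong
to $\Gamma_{E^*}$.
\item[(c)] Let $O$ be a nonempty relatively open subset of $\Gamma_{E^*}$. For
all $u$ in a nonempty open subset of $U$, some $g\in O$ satisfies
$h(gx,u)=h(x,u)$.
\end{itemize}
\end{theorem}

Thus $\Gamma_{E^*}$ is the smallest closed set that almost surely contains all
undetected errors.

The proof rests on the freedom to steer a true and a false trajectory
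separately with one record. Consider a single vehicle, and write
$\Omega=\omega-b$, $f=R(\gamma-c)$ and $P(t)=\int_0^tR\,ds$. The position and
its sensitivities $G=\partial r/\partial b$ and $M=\partial r/\partial c$ are
\begin{equation}\label{eq:sens}
\begin{aligned}
r(t)&=r(0)+tv(0)+\int_0^t(t-s)f\,ds,\\
G(t)\beta&=\int_0^t(t-s)\,f\times(P\beta)\,ds,\qquad
M(t)=-\int_0^t(t-s)R\,ds .
\end{aligned}
\end{equation}
For fixed $\omega$, both $r$ and $G$ are affine in $\gamma$, and $M$ does not
depend on $\gamma$.

Call $\omega$ {\it rough} if, on every open interval, the only $C^1$ matrix
function $L$ for which $L\omega$ is $C^1$ is $L=0$. Rough signals are dense.
Indeed, add to a smooth signal the series
$\sum_a\varepsilon_a|s-s_a|\,{\bf e}_{l(a)}$, where ${\bf e}_1,{\bf e}_2,{\bf
e}_3$ is the standard basis. Take $\varepsilon_a>0$ with small sum, and
distinct $s_a$ such that $\{s_a:l(a)=l\}$ is dense for each $l$. The one-sided
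derivatives of $L\omega$ at $s_a$ differ by
$2\varepsilon_aL(s_a){\bf e}_{l(a)}$, so $L\omega\in C^1$ forces $L=0$. Rough
signals will serve only to show that certain open sets of records are
nonempty.

\begin{lemma}\label{lem:steer}
Let $0=t_0<t_1<\dots<t_N\le T$. Let bars denote a second copy of the vehicle,
with its own initial state and biases, driven by the same record. In the maps
below, $m$ runs from $1$ to $N$.
\begin{itemize}
\item[(i)] The affine map $\gamma\mapsto(r(t_m))_m$ is onto. Suppose that
$(\bar b,\bar c)\ne(b,c)$, and that on no interval $(t_{m-1},t_m)$ does
$\Omega$ stay on one line through the origin. Then
$(\omega,\gamma)\mapsto(r(t_m),\bar r(t_m))_m$ has surjective derivative.
\item[(ii)] At a rough $\omega$, the map $\omega\mapsto(M(t_m))_m$ has
surjective derivative, and the affine map $\gamma\mapsto(r(t_m),G(t_m))_m$ is
onto. If $\bar b\ne b$, so is $\gamma\mapsto(r(t_m),G(t_m),\bar r(t_m))_m$.
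\end{itemize}
\end{lemma}

\begin{proof}
In each case, suppose that a nonzero linear form annihilates the range of the
derivative. Let $m$ be the last index at which it has a nonzero component.
Variations supported in $J=(t_{m-1},t_m)$ do not affect earlier instants, so
that component alone annihilates their effect. For constant vectors
$\lambda,\bar\lambda$, put $z=R^T\lambda$ and $\bar z=\bar R^T\bar\lambda$.
With $\Delta=\bar b-b$,
\[
\dot z=-\Omega\times z,\qquad \dot{\bar z}=-(\Omega-\Delta)\times\bar z .
\]

(i) Let the component be $\lambda\cdot r+\bar\lambda\cdot\bar r$. Varying
$\gamma$ gives $z+\bar z=0$ on $J$. With $\bar\lambda=0$ this proves the first
claim. In general it gives $z\ne0$ and, after differentiation,
$\Delta\times z=0$ on $J$.

If $\Delta=0$, then $\bar RR^T$ is a constant matrix, independent of $\omega$.
Hence $z+\bar z=0$ at all times and for all $\omega$, and the component equals
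a constant plus $\int_0^{t_m}(t_m-s)\,z\cdot(\bar c-c)\,ds$. For smooth $\eta$
supported in $J$, the variation $\delta\omega=\dot\eta+\Omega\times\eta$
produces $\delta R=R[\eta]_\times$ and $\delta z=z\times\eta$. It follows that
$(\bar c-c)\times z=0$ on $J$.

In both cases $z$ has constant norm and stays on a fixed line, so it is
constant on $J$. Then $\Omega\times z=0$ on $J$, contrary to the assumption.

(ii) For a component $\tr(\Lambda^TM)$, the variations
$\delta R=R[\eta]_\times$ show that $Y=R^T\Lambda$ is symmetric on $J$. So is
$\dot Y=-[\Omega]_\times Y$, and therefore
\[
0=[\Omega]_\times Y+Y[\Omega]_\times=\big[((\tr Y)I-Y)\,\Omega\big]_\times .
\]
Roughness gives $Y=(\tr Y)I$. Hence $Y=0$ and $\Lambda=0$.

Now take a component
$\lambda\cdot r+\sum_l\mu_l\cdot G{\bf e}_l+\bar\lambda\cdot\bar r$, with
$\bar\lambda=0$ if $\bar r$ is absent. Varying $\gamma$, or equivalently $f$,
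gives
\begin{equation}\label{eq:ann}
\lambda+\sum_l(P{\bf e}_l)\times\mu_l+R\bar z=0\qquad\text{on }J .
\end{equation}
Differentiate and multiply by $R^T$. With $z_l=R^T\mu_l$, this yields
$\sum_l{\bf e}_l\times z_l+\Delta\times\bar z=0$. A second differentiation
gives
\[
L\Omega=\Delta\times(\Delta\times\bar z),\qquad\text{where}\quad
Ly=\sum_l{\bf e}_l\times(y\times z_l)+\Delta\times(y\times\bar z).
\]
By roughness $L=0$, and so $\Delta\times(\Delta\times\bar z)=0$. If
$\Delta\ne0$, then $\bar z$ is parallel to $\Delta$, hence constant on $J$.
Then $\bar z\times\omega$ is constant, and roughness gives $\bar z=0$. Thus
$\bar z=0$ in every case considered, and $L=(\tr Z)I-Z$ with
$Z=(z_1,z_2,z_3)$. It follows that $Z=0$, and then $\lambda=0$ by
(\ref{eq:ann}). This is the required contradiction.
\end{proof}

We now prove Theorem \ref{th:main} in three steps. Quantities attached to a
measurement $e$ between $i$ and $j$ are evaluated at $t_e$. Since the schedule
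is sequential, different measurements never share a vehicle and an instant.

\medskip\noindent{\bf First}, we compute the rank. An infinitesimal error
$w=(\theta_i,p_i,q_i,\beta_i,\kappa_i)_i$ causes the virtual displacements
\[
\delta r_i=\theta_i\times r_i+p_i+tq_i+G_i\beta_i+M_i\kappa_i .
\]
Row $e$ of the Jacobian is therefore twice the linear form
\begin{equation}\label{eq:row}
\begin{aligned}
w\mapsto(r_i-r_j)\cdot\big(&(\theta_i-\theta_j)\times r_i
+p_i-p_j+t_e(q_i-q_j)\\
&+G_i\beta_i-G_j\beta_j+M_i\kappa_i-M_j\kappa_j\big).
\end{aligned}
\end{equation}
The rows in $F$ vanish on $N_F$, so they span at most $\rho(F)$ dimensions.
This gives the upper bound in (a).

For the lower bound, choose every $\omega_i$ rough. The map
$\gamma_i\mapsto(r_i,G_i)$, taken at the measurement instants of vehicle $i$,
is onto by Lemma \ref{lem:steer}(ii), and remains onto for nearby $\omega_i$.
As $\omega_i$ varies nearby, the matrices $M_i$ at these instants cover a
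product of open sets. So we can prescribe, independently for each measurement,
arbitrary $r_i,r_j,G_i,G_j$ and arbitrary $M_i,M_j$ in certain nonempty open
sets.

Let ${\cal A}_e$ be the set of forms (\ref{eq:row}) obtained in this way, and
suppose they all vanish at $w$. Varying the four matrices gives
$\beta_i=\beta_j=\kappa_i=\kappa_j=0$. Varying $r_j$, and then $r_i$, gives
$\theta_i=\theta_j$ and $p_i+t_eq_i=p_j+t_eq_j$. Thus ${\cal A}_e$ spans the
annihilator of $N_{\{e\}}$, and $\bigcup_{e\in F}{\cal A}_e$ spans exactly
$\rho(F)$ dimensions. By Rado's theorem (A1), some record gives rank $\rk(E)$.
A minor of that size is then a nonzero analytic function of $u$, and (A3)
completes the proof of (a).

Write $S=E\setminus E^*$, so that $\rk(E)=|S|+\rho(E^*)$. The rows in $E^*$
vanish on $N_{E^*}$, which has codimension $\rho(E^*)$. Hence, whenever the
rank equals $\rk(E)$,
\begin{equation}\label{eq:indep}
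\text{the rows in $S$, restricted to $N_{E^*}$, are linearly independent.}
\end{equation}

\medskip\noindent{\bf Second}, we exclude all errors outside $\Gamma_{E^*}$.
By (A3), for almost every $u$ no measured distance is zero, and each vehicle
satisfies the condition on $\Omega$ in Lemma \ref{lem:steer}(i).

For $e\in E^*$ put $\pi_e=(g_j^{t_e})^{-1}g_i^{t_e}$, and consider four scalar
functions of $(g,u)$:
\begin{equation}\label{eq:four}
h_e(gx,u)-h_e(x,u)\qquad\text{and the three coordinates of}\quad
\pi_e(r_i)-r_i ,
\end{equation}
where $r_i$ is the position for the state $x$. Each is unchanged when $g$ is
replaced by $g'g$ with $g'\in\Gamma_{E^*}$. A proper subset $F$ of $E^*$,
together with a choice of one function $\Phi_e$ from (\ref{eq:four}) for each
$e\in E^*\setminus F$, defines a smooth map
\[
\Phi:\Gamma_F\times U\to\R^{E^*\setminus F}.
\]
There are finitely many such maps, so almost every $u$ satisfies the
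conclusion of the transversality theorem (A4) for all of them.

Fix a record with all these properties. Suppose that $h(gx,u)=h(x,u)$ and
$g\notin\Gamma_{E^*}$, and let $F=\{e\in E^*:g\in\Gamma_e\}$. Use bars for the
state $gx$. Attach to each measurement the variables $r_i,r_j$, together with
the position $\bar r$ of each of its two vehicles whose biases are changed by
$g$. By Lemma \ref{lem:steer}(i), the map from $u$ to the list of all these
variables has surjective derivative. With $g$ held fixed, the functions
(\ref{eq:four}) depend only on the variables of $e$. For each
$e\in E^*\setminus F$, one of them vanishes and has nonzero gradient in those
variables:
\begin{itemize}
\item If $g$ changes the biases of one of the two vehicles, take the first
function. Its gradient in the barred position of that vehicle is
$\pm2(\bar r_i-\bar r_j)$, which has norm $2|r_i-r_j|\ne0$.
\item Otherwise $\pi_e$ is not the identity, and the first function equals
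$|\pi_e(r_i)-r_j|^2-|r_i-r_j|^2$. Its gradient in $r_j$ is
$2(r_i-\pi_e(r_i))$. Take it if this is nonzero.
\item In the remaining case $\pi_e$ fixes $r_i$ and is not the identity, so its
rotation part is not $I$. Take a coordinate of $\pi_e(r_i)-r_i$ with nonzero
gradient in $r_i$.
\end{itemize}
For these choices $\Phi(g,u)=0$ and $\partial\Phi/\partial u$ is onto. By (A4),
the derivative of $\Phi$ along $\Gamma_F$ is also onto at $(g,u)$. But
$\Phi(\cdot,u)$ is constant on the coset $\Gamma_{E^*}g\subset\Gamma_F$. Hence
\[
|E^*\setminus F|\le\dim\Gamma_F-\dim\Gamma_{E^*}=\rho(E^*)-\rho(F).
\]
This makes $F$ a minimizer in (\ref{eq:rk}), although it is strictly contained
in the core. The contradiction proves (b).

\medskip\noindent{\bf Third}, we show that the errors in $\Gamma_{E^*}$ do
occur. Let $B'=B\setminus V(E^*)$. These are the only vehicles whose biases can
be changed by $\Gamma_{E^*}$. For $e\in S$ we have
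$\rho(E^*\cup\{e\})>\rho(E^*)$, since $E^*$ is a minimizer. Avoiding finitely
many subgroups of lower dimension, we can choose $g\in O$ with
\[
g\notin\Gamma_e\quad(e\in S),\qquad\beta_i\ne0\quad(i\in B').
\]
Again use bars for the state $gx$. By (a), and since maximal rank is an open
condition, there is a record with all $\omega_i$ rough for which
(\ref{eq:indep}) holds at $gx$. We change only the $\gamma_i$, so as to make
$x$ and $gx$ produce the same distances while preserving (\ref{eq:indep}).

Let $S_0$ be the measurements of $S$ with neither vehicle in $B'$. For
$e\in S_0$, the rigid motion $\sigma=g_j^{t_e}(g_i^{t_e})^{-1}$ is not the
identity, and $|r_i-r_j|=|\sigma(\bar r_i)-\bar r_j|$. The quantity
\[
\alpha_e=(\sigma(\bar r_i)-\bar r_i)\cdot(\bar r_j-\bar r_i)
\]
is a nonzero polynomial in $(\bar r_i,\bar r_j)$. After a small change of the
$\gamma_i$, we may assume $\alpha_e\ne0$ for all $e\in S_0$. Now prescribe new
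values at the measurement instants as follows.
\begin{itemize}
\item For $e\in S_0$, replace $\bar r_j$ by
$\bar r_i+s_e(\bar r_j-\bar r_i)$, where
$s_e=|\sigma(\bar r_i)-\bar r_i|^2/(2\alpha_e)\ne0$. The new point is
equidistant from $\bar r_i$ and $\sigma(\bar r_i)$, so the two distances
agree.
\item Keep all other values of $\bar r$, and all values of $\bar G$.
\item For $e\in S\setminus S_0$, choose the unbarred positions of its vehicles
in $B'$ so that $|r_i-r_j|=|\bar r_i-\bar r_j|$.
\end{itemize}
Lemma \ref{lem:steer}(ii), with the two copies exchanged, provides signals
$\gamma_i$ that realize all these values. Call the new record $u_0$. The
matrices $\bar M$ have not changed. By (\ref{eq:row}), the rows in
$S\setminus S_0$ at $gx$ are unchanged, while each row in $S_0$, restricted to
$N_{E^*}$, is multiplied by $s_e$. So (\ref{eq:indep}) still holds at
$(gx,u_0)$.

The map $(g',u)\mapsto\big(h_e(g'x,u)-h_e(x,u)\big)_{e\in S}$ on
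$\Gamma_{E^*}\times U$ thus vanishes at $(g,u_0)$, with surjective derivative
in $g'$. By the implicit function theorem it has a zero $g'\in O$ for every
$u$ near $u_0$. The measurements in $E^*$ agree because $g'\in\Gamma_{E^*}$.
This proves (c), and Theorem \ref{th:main}. \hfill$\Box$

\medskip
The core has a simple meaning:
\begin{equation}\label{eq:core}
e\in E^*\quad\Longleftrightarrow\quad\rk(E\setminus\{e\})=\rk(E).
\end{equation}
Indeed, if $e\notin E^*$, the choice $F=E^*$ shows that deleting $e$ lowers
the minimum. If $e\in E^*$, no $F\subset E\setminus\{e\}$ is a minimizer for
$E$, so $\rk(E\setminus\{e\})\ge\rk(E)$. The reverse inequality follows from
(a).

Call a set of measurements a {\it tree} if its vectors $\chi_e$ form a basis of
$\R^{V\setminus A}$. For nonempty $A$, this is a spanning tree after $A$ has
been merged into one vertex. Call it a {\it clock set} if its vectors
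$(\chi_e,t_e\chi_e)$ form a basis of $\R^{V\setminus A}\times\R^{V\setminus A}$.
Comparing clocks at these instants would be just enough to find the offset and
rate of a clock on every vehicle outside $A$.

\begin{theorem}\label{th:unique}
For a sequential schedule $E$ and any state $x$, the following are equivalent.
\begin{itemize}
\item[(1)] For almost every record, no other state produces the same distances
as $x$.
\item[(2)] $|E\setminus F|>\dim\Gamma_F$ for every $F\subset E$ such that
$\Gamma_F$ is nontrivial.
\item[(3)] After any one measurement is deleted, the rest contains the
following pairwise disjoint sets: three trees, three clock sets, and, for each
$i\in B$, six measurements involving $i$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}(b,c), condition (1) says that $\Gamma_{E^*}$ is
trivial, that is, $\rho(E^*)=d$. We always have
\begin{equation}\label{eq:bound}
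|S|+\rho(E^*)=\rk(E)\le d .
\end{equation}
So (1) is equivalent to $E^*=E$ and $\rk(E)=d$. In that case every $F\ne E$
has $|E\setminus F|+\rho(F)>d$, which gives (2). Conversely, (2) and
(\ref{eq:bound}) force $\Gamma_{E^*}$ to be trivial.

By (\ref{eq:core}), condition (1) is also equivalent to
$\rk(E\setminus\{e\})=d$ for all $e$. By (\ref{eq:rho}), $\rho$ is a sum of
matroid rank functions: three for the vectors $\chi_e$, three for the vectors
$(\chi_e,t_e\chi_e)$, and six copies of $F\mapsto|\{i\}\cap V(F)|$ for each
$i\in B$. Their independent sets have at most $|V\setminus A|$,
$2|V\setminus A|$ and $1$ elements respectively, and these bounds add up to
$d$. The matroid union theorem (A2) now gives the equivalence with (3).
\end{proof}

When these conditions hold we say that $E$ {\it determines the fleet}.

\medskip\noindent{\bf Extension 1}: Theorem \ref{th:main} also answers the
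question for each vehicle separately. The biases of $i\in B$ are almost surely
determined if and only if $i$ takes part in a measurement of the core. Its
initial attitude is almost surely determined if and only if it belongs to $A$
or is connected to $A$ by the core.

\medskip\noindent{\bf Extension 2}: For rational instants, (A2) and
(\ref{eq:core}) give $\rk(E)$ and $E^*$ in polynomial time, with no knowledge
of the motion. Moreover $\rk$ is a matroid rank function. Given a sequential
list of candidate measurements with positive costs, the greedy algorithm
therefore finds a cheapest subset of maximal rank.

\section{Extensions of the Basic Result}\label{sec:ext}

Section \ref{sec:observer} turns Theorem \ref{th:unique} into an observer and
bounds the effect of disturbances. Section \ref{sec:times} studies the role of
the instants. Section \ref{sec:simul} comments on non-sequential schedules.

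\subsection{Exact Observer and Disturbance Effects}\label{sec:observer}

Suppose a bound on the biases is known, and let $X_0\subset X$ be the closed
set of states respecting it. Given a disturbed record $\tilde u$ and disturbed
measurements $\tilde y$, use at time $T$ the discrete update
\begin{equation}\label{eq:observer}
\hat x^+\in\operatorname*{argmin}_{x'\in X_0}\ |h(x',\tilde u)-\tilde y| ,
\end{equation}
and then integrate (\ref{eq:system}) forward from $\hat x^+$. No initial guess
is involved.

\begin{theorem}\label{th:observer}
Let a sequential schedule determine the fleet, and let $x\in X_0$. For almost
every $u$ there is a constant $C$, depending on $E$, $X_0$, $x$ and $u$, with
the following property. If
$\varepsilon=\|\tilde u-u\|_\infty+|\tilde y-h(x,u)|\le1$, then the minimum in
(\ref{eq:observer}) is attained, and every minimizer satisfies
$\operatorname{dist}(\hat x^+,x)\le C\varepsilon$.
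\end{theorem}

\begin{proof}
For states in $X_0$ and records within distance $1$ of $u$, the vectors
$r_i(t)-r_i(0)-tv_i(0)$ are uniformly bounded. Since $E$ contains a clock set,
a bound on the distances gives a bound on all $r_i(0)$ and $v_i(0)$. The
states that fit the data at least as well as $x$ thus lie in a fixed compact
set $K$, and the minimum is attained.

On $K$ the map $h$ is Lipschitz in these records, with some constant $C_1$.
Comparing the residual of $\hat x^+$ with that of $x$ gives
\[
|h(\hat x^+,u)-h(x,u)|\le2(C_1+1)\varepsilon .
\]
For almost every $u$, the Jacobian at $x$ is injective and no other state has
the same distances. By compactness,
$|h(x',u)-h(x,u)|\ge C_2\operatorname{dist}(x',x)$ on $K$ for some $C_2>0$.
\end{proof}

In particular the observer is exact in the absence of disturbances. If the
sequential schedule does not determine the fleet, then on an open set of
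records two different states give identical data. No observer of any form can
then be exact for both.

\subsection{Choice of the Measurement Instants}\label{sec:times}

Fix the list of pairs, with repetitions, and let the instants vary. Laplace
expansion of the determinant shows that every clock set splits into two trees.
Conversely, the determinant associated with two disjoint trees is a polynomial
in the instants. It is nonzero when each tree is given a single instant and
these two instants differ. So for almost all instants, condition (3) asks for
{\it nine trees and six measurements per vehicle of $B$}. For all other
sequential choices of instants this remains necessary.

For example, take a free fleet of $n\ge2$ vehicles whose measurements form a
30-edge-connected multigraph, and delete one measurement. Suppose a subset $F$
of the rest has $k\ge2$ connected components on $V$, of which $k_0$ are
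isolated vehicles. At least $15k-1\ge9(k-1)+6k_0$ of the remaining
measurements lie outside $F$. For $k=1$ the required number is zero. By (A2),
the schedule determines the fleet for almost all instants. In particular this
holds when $n\ge31$ and every pair is measured once.

Some natural instants are exceptional. Measure the pair $\{i,j\}$ at time
$(i+j)\tau$, for a fixed $\tau>0$. This round-robin schedule is sequential. The
affine functions $\ell_i(t)=i\,(t-i\tau)$ satisfy
\[
\ell_i\big((i+j)\tau\big)=ij\tau=\ell_j\big((i+j)\tau\big).
\]
For any $z\in\R^3$, adding $(\ell_i(t)-\ell_1(t))z$ to each $r_i(t)$ changes
neither the record nor any measured distance. Yet it changes the relative
velocity of $i$ and $j$ by $(i-j)z$. This happens for every motion and every
$n\ge2$. For large fleets, it is essentially the only way an all-pairs
schedule can fail.

\begin{theorem}\label{th:pairs}
Let a sequential schedule measure each pair $\{i,j\}$ of a free fleet once, at
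time $t_{ij}$, and let $n\ge200$. It fails to determine the fleet if and only
if there are real affine functions $\ell_1,\dots,\ell_n$, not all equal, with
$\ell_i(t_{ij})=\ell_j(t_{ij})$ for all but at most three pairs.
\end{theorem}

\begin{proof}
Given such functions, let $F$ be the set of pairs where equality holds. Then
$\dim\Gamma_F\ge3\ge|E\setminus F|$, so condition (2) fails.

Conversely, let $\Gamma_F$ be nontrivial with $|E\setminus F|\le\dim\Gamma_F$.
Call a vehicle bad if more than $n/4$ of its pairs lie outside $F$, and good
otherwise. If $k$ vehicles are bad, then $kn/8\le|E\setminus F|<15n$, so
$k<120$. Since $n-121>n/4$, some two good vehicles $i,j$ are adjacent in $F$.
They have at least $n/2-2$ common neighbors in $F$. Every other good vehicle
is one of these, or is adjacent in $F$ to at least two of them.

An affine function is fixed by its values at two distinct instants. So if
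affine functions agree at all measurements in $F$, then $\ell_i$ and $\ell_j$
determine those of all good vehicles. The pair $(\ell_i,\ell_j)$ satisfies one
equation, leaving three parameters for each spatial coordinate. The good
vehicles also share one rotation and have no bias errors. They therefore
contribute at most $12$ parameters to $\Gamma_F$, and each bad vehicle at most
$15$. Fixing the frame removes $9$. Hence
\[
25k\le kn/8\le|E\setminus F|\le\dim\Gamma_F\le3+15k .
\]
It follows that $k=0$ and $|E\setminus F|\le3$. A nontrivial element of
$\Gamma_F$ now has no rotation or bias part, and a suitable coordinate of
$p_i+tq_i$ gives the required functions.
\end{proof}

\subsection{Simultaneous Measurements}\label{sec:simul}

Any schedule containing a sequential schedule that determines the fleet also
gives almost sure uniqueness. The rank formula itself needs the sequential
assumption. Four simultaneous distances from one vehicle to known reference
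points, as in \cite{zs}, have rank at most three, whereas (\ref{eq:rk}) gives
four. When all measurements share one instant, finding the rank contains the
generic rigidity problem for bar-and-joint frameworks in three dimensions,
which we do not address.

\section{Examples}\label{sec:examples}

By condition (3), a sequential schedule that determines the fleet has at least
$d+1$ measurements. The following schedules attain this bound for every
sequential choice of instants.

\medskip\noindent{\bf One vehicle.} Take one unknown vehicle and one known,
generically moving reference point. Every measurement is a tree, and any two
form a clock set. Ten distances are therefore necessary and sufficient to
determine attitude, velocity and position. With unknown biases the number is
sixteen. No attitude measurement is needed.

\medskip\noindent{\bf A ring.} Take a free fleet with $n\ge2$, so that
$d=15n-9$. Let link $i$ join vehicles $i$ and $i+1$, modulo $n$. Measure links
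$1,\dots,n-1$ fifteen times each, and link $n$ seven times. The total is
$15n-8$.

Delete any measurement, and reserve six of those remaining on link $i$ for
vehicle $i$. One copy of the path formed by links $1,\dots,n-1$ is a tree, and
two copies form a clock set. If the deletion was on link $n$, nine copies of
the path remain, giving three trees and three clock sets. Otherwise eight
copies remain, giving two trees and three clock sets. The third tree is then
the ring without the affected link. So condition (3) holds, and $15n-8$
distances almost surely determine all relative states and all $6n$ bias
components.

For even $n$, the odd and even links can be measured in alternate time slots.
Thirty slots then suffice, whatever the size of the fleet. For $n>16$ no
sequential schedule can do with twenty-nine, since $29n/2<15n-8$.

If any one measurement is removed from the ring, the Jacobian still has full
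rank for almost every record, so a linearized test detects no loss. But now
$|E|=\rk(E)$, the core is empty, and $\Gamma_{E^*}=\Gamma$. By Theorem
\ref{th:main}(c), every nonempty open set of errors then contains an
undetected one with positive probability.

\section{Concluding Remarks}\label{sec:conclusion}

For generic motion and sequential ranging, the information carried by discrete
distances is described exactly by the count (\ref{eq:rho}), whose terms follow
the hierarchy of the strapdown equations. The results do not cover special
motions, such as repeated use of a fixed beacon, and the constant in Theorem
\ref{th:observer} is not uniform over motions. The update (\ref{eq:observer})
is a nonconvex minimization. It would be of interest to know how many
additional distances are needed to replace it by a recursive contracting
update of the kind used in \cite{zs}.

\begin{thebibliography}{99}
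\bibitem{aeyels} D. Aeyels, Generic observability of differentiable systems,
{\it SIAM J. Control Optim.} 19, 1981.
\bibitem{bogachev} V. I. Bogachev, {\it Gaussian Measures}, American
Mathematical Society, 1998.
\bibitem{cjw} R. Connelly, T. Jord\'an and W. Whiteley, Generic global rigidity
of body--bar frameworks, {\it J. Combin. Theory Ser. B} 103, 2013.
\bibitem{goudar} A. Goudar and A. P. Schoellig, Online spatio-temporal
calibration of tightly-coupled ultrawideband-aided inertial localization,
{\it Proc. IEEE/RSJ IROS}, 2021.
\bibitem{gp} V. Guillemin and A. Pollack, {\it Differential Topology},
Prentice-Hall, 1974.
\bibitem{hendrickson} B. Hendrickson, Conditions for unique graph realizations,
{\it SIAM J. Comput.} 21, 1992.
\bibitem{jiang} B. Jiang, B. D. O. Anderson and H. Hmam, 3D mobile localization
using distance-only measurements, arXiv:1711.00793, 2017.
\bibitem{kelly} J. Kelly, On the identifiability of aided inertial navigation
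under measurement delays: a geometric approach, arXiv:2606.29123, 2026.
\bibitem{ly} L. Lov\'asz and Y. Yemini, On generic rigidity in the plane,
{\it SIAM J. Algebraic Discrete Methods} 3, 1982.
\bibitem{martinelli} A. Martinelli, Closed-form solution to cooperative
visual-inertial structure from motion, arXiv:1802.08515, 2018.
\bibitem{schrijver} A. Schrijver, {\it Combinatorial Optimization: Polyhedra
and Efficiency}, Springer, 2003.
\bibitem{tanigawa} S. Tanigawa, Sufficient conditions for the global rigidity
of graphs, {\it J. Combin. Theory Ser. B} 113, 2015.
\bibitem{tay} T.-S. Tay, Rigidity of multi-graphs I: linking rigid bodies in
$n$-space, {\it J. Combin. Theory Ser. B} 36, 1984.
\bibitem{whiteley} W. Whiteley, The union of matroids and the rigidity of
frameworks, {\it SIAM J. Discrete Math.} 1, 1988.
\bibitem{zs} Y. Zhao and J.-J. E. Slotine, Discrete nonlinear observers for
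inertial navigation, arXiv preprint, March 2004.
\end{thebibliography}

\section*{Appendix}

The first two results can be found in \cite[Chapters 41--42]{schrijver}.

\medskip\noindent{\bf (A1) Rado's theorem.} {\it Let ${\cal A}_e$, $e\in E$, be
finitely many nonempty subsets of a finite-dimensional vector space. The
largest dimension spanned by a choice of one vector from each ${\cal A}_e$ is}
\[
\min_{F\subset E}\Big(|E\setminus F|
+\dim\operatorname{span}\bigcup_{e\in F}{\cal A}_e\Big).
\]
Infinite sets ${\cal A}_e$ are handled by passing to finite subsets with the
same span.

\medskip\noindent{\bf (A2) Matroid union} (Nash-Williams, Edmonds). {\it Given
matroids on $E$ with rank functions $\rho_1,\dots,\rho_s$, and $E'\subset E$,
the largest total size of disjoint subsets of $E'$, one independent in each
matroid, is
\[
\min_{F\subset E'}\Big(|E'\setminus F|+\sum_a\rho_a(F)\Big).
\]
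This is a matroid rank function of $E'$, computable in polynomial time from
independence tests.}

\medskip
A Gaussian measure with full support on $U$ gives positive mass to every
nonempty open set, and its Cameron--Martin space $H$ is dense. Its conditional
measures on the translates of a finite-dimensional subspace of $H$ have
densities \cite{bogachev}. Hence a Borel set is null if it meets each such
translate in a Lebesgue null set. This has two standard consequences.

\medskip\noindent{\bf (A3) Analytic zero sets.} {\it A real analytic function
on $U$ that is not identically zero is nonzero almost everywhere.}

Fix a countable dense set of directions in $H$. At each zero, some mixed
derivative in these directions is nonzero. Taking one of least order places
the zero in one of countably many sets
$\{\varphi=0,\ \partial_v\varphi\ne0\}$, where $\varphi$ is the function or
one of its mixed derivatives. Each such set meets every line parallel to $v$
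in a discrete set.

\medskip\noindent{\bf (A4) Transversality.} {\it Let ${\cal M}$ be a
finite-dimensional manifold and $\Phi:{\cal M}\times U\to\R^m$ a smooth map.
For almost every $u$, the derivative $\partial\Phi/\partial y$ is onto at every
$y\in{\cal M}$ where $\Phi(y,u)=0$ and $\partial\Phi/\partial u$ is onto.}

Take increasing finite-dimensional subspaces $H_k\subset H$ whose union is
dense in $U$. Let $W_k$ be the open subset of ${\cal M}\times U$ where
$\partial\Phi/\partial u$ is onto when restricted to $H_k$. These sets cover
all points where $\partial\Phi/\partial u$ is onto. The records for which the
conclusion fails at some point of $W_k$ form an $F_\sigma$ set, since
${\cal M}$ is $\sigma$-compact. By the finite-dimensional parametric
transversality theorem \cite{gp}, this set meets each translate of $H_k$ in a
null set. It is therefore null.

\end{document}
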